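# Knowledge Transfer at the Testing Rate: Minimax Accuracy of Conditional Diffusion Models with a Shared Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian and Shen bound the error of a transferred conditional diffusion model by a target term plus the generation error of the source model. We show that the second term can be made polynomially smaller. The target task needs only a sufficient embedding, and sufficiency can be checked long before the source distribution can be estimated. Under a transferability condition with flexible source decoders, a cross-fitted quadratic criterion learns the embedding at a nonparametric testing rate, in which the source dimension is effectively halved. The bound improves further in an intermediate range of sample sizes, where the source sample supplies a list of embeddings and the target sample chooses among them. We prove lower bounds that match up to logarithmic factors under mild relations between the smoothness degrees and dimensions. The minimax rate has non-transfer, fine-tuning and frozen regimes. The upper bounds hold in Kullback–Leibler divergence for every smoothness degree and arbitrary unknown covariate distributions.

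## 1 Introduction

A conditional generator is often trained in two stages. An encoder of the condition is learned on a large source sample, and a decoder is then fitted on a small target sample. The source decoder is discarded, which raises the question of whether its statistical cost must be paid.

Tian and Shen (2026) analyze this procedure under a shared embedding condition (SEC). Let $r_j$ be the smoothness of task $j\in\{s,t\}$, and let $d_j$ be the total dimension of its response and embedded condition. Their Theorem 1, together with their bound on the source error $\varepsilon_s$, gives a target error of order

$$
n_t^{-\frac{r_t}{2r_t+d_t}}+\varepsilon_s,\qquad \varepsilon_s=n_s^{-\frac{r_s}{2r_s+d_s}}+\varepsilon_s^h, \tag{1}
$$

up to logarithms. Here $\varepsilon_s^h$ is the cost of the embedding class. The first part of $\varepsilon_s$ is the minimax rate for source generation, so no better source generator can remove it. It dominates when the source response is high-dimensional.

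Other transfer bounds have the same structure. They include those of Tripuraneni et al. (2020) for supervised learning, Cheng et al. (2025) for diffusion models with several sources, and Shimizu (2026) for pre-trained embeddings in econometrics. The closest recent work is Huang and Huang (2026) on conditional flow matching. Their frozen and adaptive bounds both contain the estimation error of the source decoder, and their lower bound concerns generators restricted to a frozen representation. Without transfer, diffusion rates are given by Oko et al. (2023), Fu et al. (2024) and, free of logarithms, Dou et al. (2024). Zhu (2026) obtains Kullback–Leibler (KL) bounds for all smoothness degrees.

Our starting point is that quadratic functionals are easier to estimate or test than functions (Bickel and Ritov, 1988; Ingster and Suslina, 2003). Comminges and Dalalyan (2012) use this to select relevant variables at the detection rate. Related effects occur for singular subspaces (Cai and Zhang, 2018) and shared linear representations (Niu et al., 2024). We develop the idea for conditional densities and general nonlinear embeddings. The contributions are the following.

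**1) Pre-training at the testing rate.** If the embedding class has entropy of order $u^{-q}$, we replace $n_s^{-r_s/(2r_s+d_s)}$ in (1) by $n_s^{-2r_s/(4r_s+d_s+q)}$, plus a term that does not involve the dimension of the source response.

**2) A fine-tuning regime.** For intermediate source sizes, using both samples to choose the embedding is polynomially better than every frozen procedure and every non-transfer procedure. This happens even though the embedding is exactly shared.

**3) Minimax optimality.** We prove matching lower bounds for all pairs $(n_s,n_t)$, under conditions that include tasks of equal smoothness with a common condition vector.

Section 2 gives the model and the rates. Section 3 states the results for diffusion models, Section 4 presents the proof strategy, and Section 5 concludes. The Appendix contains the proofs.

## 2 Shared embeddings and knowledge transfer

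### 2.1 Conditional generation

**Assumption 1 (Sampling).** For $j\in\{s,t\}$, the sample $\mathcal D_j$ consists of $n_j\ge2$ independent copies of $(X_j,Z_j)$. The two samples are independent.

Here $X_j\in\mathbb R^{d_{x_j}}$ and $Z_j=(Z,Z_{j^c})$. The common block $Z$ lies in a measurable space, and the task-specific block $Z_{j^c}$ lies in a unit cube or is absent. The laws of $Z_s$ and $Z_t$ are arbitrary and unknown. For an embedding $h$ with values in $[0,1]^{d_h}$, put

$$h_j(z_j)=(h(z),z_{j^c})\in[0,1]^{k_j},\qquad d_j=d_{x_j}+k_j .$$

**Smooth class.** Let $\gamma$ be the standard Gaussian measure, $\phi$ its density, and $|\cdot|$ the maximum norm. The norm $\|f\|_{C^r}$ is the largest of the sup-norms of the derivatives of order less than $r$ and the $(r+1-\lceil r\rceil)$-Hölder constants of those of order $\lceil r\rceil-1$.

Fix $B>1$. A *decoder* is a function $f(x,w)$ with values in $[1/B,B]$ such that $\int f(x,w)\,d\gamma(x)=1$ for every $w$. Let $\mathcal F_j$ be the set of decoders on $\mathbb R^{d_{x_j}}\times[0,1]^{k_j}$ with $\|f\|_{C^{r_j}}\le B$, where $r_j>0$. Put $\alpha=\min(r_s,1)$.

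**Assumption 2 (SEC and smoothness).** There are $h^0\in\Theta_h$ and $f_j\in\mathcal F_j$ such that the conditional densities are

$$p_j^0(x\mid z_j)=\phi(x)\,f_j\big(x,h^0_j(z_j)\big),\qquad j\in\{s,t\}. \tag{2}$$

This is the density model of Fu et al. (2024) and Tian and Shen (2026), with the scale of the Gaussian factor taken as known.

**Assumption 3 (Embedding complexity).** For some $S\ge1$ and $q\ge0$, and every $u\in(0,1]$, the class $\Theta_h$ contains a sup-norm $u$-net of log-cardinality at most $Su^{-q}\log(e/u)$.

Classes of $\beta$-Hölder maps of $D$ variables have $q=D/\beta$. Neural encoders with bounded weights have $q=0$, with $S$ measuring the network size. We allow $S$ to grow with the sample sizes.

Write $\mathcal K$ for the KL divergence and $\rho_j^2(f,h)=\mathrm E\,\mathcal K\big(p_j^0(\cdot\mid Z_j),\,\phi f(\cdot,h_j(Z_j))\big)$ for the excess risk. Let $\mathcal F_s^+\supset\mathcal F_s$ consist of the decoders satisfying

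$$\sup_w\|f(\cdot,w)\|_{C^{r_s}}\le B,\qquad |f(x,w)-f(x,w')|\le k_sB\sqrt{n_s}\,|w-w'|^\alpha .$$

Define $\delta_t(h)=\inf_{f\in\mathcal F_t}\rho_t^2(f,h)$ and $\delta_s(h)=\inf_{f\in\mathcal F_s^+}\rho_s^2(f,h)$. Both vanish at $h^0$.

**Assumption 4 (Transferability).** For some $c_1>0$, $\delta_t(h)\le c_1\delta_s(h)$ for all $h\in\Theta_h$.

This is the transferability condition of Tian and Shen (2026), for the logarithmic loss and the decoder classes $\mathcal F_t$ and $\mathcal F_s^+$. The size of $\mathcal F_s^+$ matters: the same inequality with a smaller source class is a weaker assumption, which we do not treat. On the other hand, Assumption 4 follows from the version that allows all measurable source decoders. That version is the KL analogue of the calibration condition of Huang and Huang (2026).

For an example, let $Z=(U,V)$ have the same law in both tasks, with $U$ uniform on $[-1,1]$ and independent of $V$. Let $h_g(z)=\operatorname{dist}(u+g(v),2\mathbb Z)$, with $g$ in any class, and $f_j(x,w)=\sum_{l\ge0}a_{j,l}(x)\cos(\pi lw)$. Suppose $f_t$ obeys its Hölder bound for all real $w$. With $\Delta=g^0(V)-g(V)$, the conditional mean of $f_j(x,h^0(Z))$ given $h_g(Z)=w$ is

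$$\tfrac12\mathrm E[f_j(x,w+\Delta)+f_j(x,w-\Delta)],$$

which belongs to $\mathcal F_t$ when $j=t$. Its squared error is $\frac12\sum_{l\ge1}\|a_{j,l}\|^2_{L^2(\gamma)}\{1-(\mathrm E\cos\pi l\Delta)^2\}$. By (9) below, Assumption 4 holds whenever $\|a_{t,l}\|_{L^2(\gamma)}\le C\|a_{s,l}\|_{L^2(\gamma)}$ for all $l\ge1$.

### 2.2 Error rates

Constants $c,C$ depend only on the dimensions and on $r_s,r_t,B,q,c_1$. With $\kappa=q(r_s-1)_+/d_s$, define

$$
\begin{gathered}
\varepsilon_t=n_t^{-\frac{r_t}{2r_t+d_t}},\qquad
\varepsilon_j^h=\Big(\frac S{n_j}\Big)^{\frac{\alpha}{2\alpha+q}},\qquad
\varepsilon_\circ=n_s^{-\frac{r_s}{2r_s+k_s}},\\
\varepsilon_{\rm fr}=\Big(\frac S{n_s^2}\Big)^{\frac{r_s}{4r_s+d_s+q}},\qquad
\varepsilon_{\rm ft}=\Big(\frac S{n_t^{1-\kappa}n_s^{2\kappa}}\Big)^{\frac1{2+2\kappa+q/\alpha}} .
\end{gathered}\tag{3}
$$

The cost of the unknown embedding will lie between

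$$
\begin{aligned}
\varepsilon_*&=\min\big\{1,\ \varepsilon_t^h,\ \max\big(\varepsilon_s^h,\ \min(\varepsilon_{\rm fr},\varepsilon_{\rm ft})\big)\big\}\quad\text{and}\\
\bar\varepsilon&=\min\big\{1,\ \varepsilon_t^h,\ \max\big(\varepsilon_s^h,\ \varepsilon_\circ,\ \min(\varepsilon_{\rm fr},\varepsilon_{\rm ft})\big)\big\}.
\end{aligned}\tag{4}
$$

**Table 1.** Error in addition to $\varepsilon_t$, up to logarithms.

| Regime | Additional error | Reference |
|---|---|---|
| Frozen, after fitting a source generator | $\varepsilon_s^h+n_s^{-r_s/(2r_s+d_s)}$ | Tian and Shen (2026) |
| Non-transfer | $\varepsilon_t^h$ | Theorems 1, 2 |
| Frozen, after quadratic pre-training | $\varepsilon_s^h+\varepsilon_\circ+\varepsilon_{\rm fr}$ | Theorems 1, 2 |
| Fine-tuned from a list | $\varepsilon_s^h+\varepsilon_\circ+\varepsilon_{\rm ft}$ | Theorems 1, 2 |

## 3 Diffusion models

### 3.1 Forward and backward processes

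**Forward process.** We use $dX(\tau)=-X(\tau)d\tau+\sqrt2\,dW(\tau)$, with transition density $p_\tau(x\mid x_0)$ and semigroup $O_\tau$. Started from the density $\phi f(\cdot,w)$, this process has score

$$\theta_f(x,w,\tau)=-x+\nabla_x\log O_\tau f(x,w). \tag{5}$$

**Score matching.** We subtract from the denoising loss its value at the Gaussian score. With $s_\tau=\nabla\log p_\tau(X(\tau)\mid x_0)$ and $X(0)=x_0$, define the improper integral

$$l(x_0,w;f)=\int_0^\infty \mathrm E\big[\|s_\tau-\theta_f(X(\tau),w,\tau)\|_2^2-\|s_\tau+X(\tau)\|_2^2\big]d\tau .$$

**Generation.** Given $f$ and $w$, run $dV=\{V+2\theta_f(V,w,\bar\tau-\tau)\}d\tau+\sqrt2\,dW$ from $V(0)\sim\gamma$, with $\bar\tau=\log n_t$, and return $V(\bar\tau)$.

### 3.2 Conditional diffusion via transfer learning

Pre-training produces a finite list $\mathcal L\subset\Theta_h$ from $\mathcal D_s$, as described in Section 4 and Appendix A.1. A list of one element is a frozen embedding. Let $\mathcal F_t^\circ\subset\mathcal F_t$ be a smallest $\varepsilon_t$-net for the norm $\sup_w\|f(\cdot,w)\|_{L^2(\gamma)}$. The target estimate is

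$$(\hat f,\hat h)\in\mathop{\arg\min}_{f\in\mathcal F_t^\circ,\ h\in\mathcal L}\ \sum_{i=1}^{n_t}l\big(x_t^i,h_t(z_t^i);f\big). \tag{6}$$

Let $\hat p(\cdot\mid z_t)$ be the density generated from $\hat f$ and $w=\hat h_t(z_t)$. Expectations include the auxiliary randomness of pre-training.

**Theorem 1 (Conditional diffusion via transfer learning).** *Under Assumptions 1–4, for all $r_s,r_t>0$, the list $\mathcal L$ can be constructed so that*

$$\Big\{\mathrm E_{\mathcal D_s,\mathcal D_t}\mathrm E_{z_t}\,\mathcal K(p_t^0,\hat p)\Big\}^{1/2}\le C\varepsilon_t+C\,\bar\varepsilon\,\log^C(n_sn_t).$$

*The same bound holds for $\mathrm E_{\mathcal D_s,\mathcal D_t}\mathrm E_{z_t}\mathrm{TV}(p_t^0,\hat p)$. With a frozen embedding, both bounds hold with $\varepsilon_s^h+\varepsilon_\circ+\varepsilon_{\rm fr}$ in place of $\bar\varepsilon$.*

Call an arbitrary estimator *frozen* if it selects $\hat h\in\Theta_h$ from $\mathcal D_s$ alone and its output depends on $z_t$ only through $\hat h_t(z_t)$.

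**Theorem 2 (Lower bounds).** *Suppose $\min(r_t,1)\le r_s$. For all $n_s,n_t,S$, and in each case below, there are covariate laws and a class $\Theta_h$ satisfying Assumption 3 with the following property. Over triples $(f_s,f_t,h^0)$ satisfying Assumptions 2 and 4, the worst-case value of $\mathrm E\,\mathrm E_{z_t}\mathrm{TV}(p_t^0,\hat p)$ is at least*

1. *$c(\varepsilon_t+\varepsilon_*)$ for every estimator;*
2. *$c\min\{1,\varepsilon_s^h+\varepsilon_{\rm fr}\}$ for every frozen estimator;*
3. *$c\min\{1,\varepsilon_t^h\}$ for every estimator based on $\mathcal D_t$ alone.*

*This remains true if $\delta_s$ is defined with all measurable decoders.*

**Corollary 1 (Minimax rate).** *Suppose $\min(r_t,1)\le r_s$ and $k_s/r_s\le\max(d_t/r_t,\,q/\alpha)$. In the worst case over Assumptions 1–4, the minimax rate in TV and root KL is $\varepsilon_t+\varepsilon_*$, up to logarithms. Both conditions hold if $r_s=r_t$ and $k_s\le d_t$.*

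**Comparison with Tian and Shen (2026).** Take $q=0$ and $k_s\le d_{x_s}$, and ignore logarithms. To make the additional error at most $\epsilon$, bound (1) and the frozen bound of Theorem 1 require, respectively,

$$n_s\asymp\epsilon^{-2}\big(S+\epsilon^{-d_s/r_s}\big)\qquad\text{and}\qquad n_s\asymp\epsilon^{-2}\big(S+\sqrt{S\,\epsilon^{-d_s/r_s}}\big).$$

The complexity of the source decoder is replaced by its geometric mean with that of the encoder. For every $q$, our rate is no slower than (1). It is polynomially faster when the source decoder term polynomially dominates the other terms of (1). Theorem 1 also removes the logarithm from the target term and the restriction $r_t>1$ from their KL bound.

**Transfer versus non-transfer generation.** Let $r_s=r_t=2$, $k_s=k_t=d_{x_t}=1$, $d_{x_s}=39$, $q=4$ and $S=1$. For $n_s=n_t^3$, the rates are as follows.

| Bound (1) | Best non-transfer | Best frozen | Minimax |
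|---|---|---|---|
| $n_t^{-3/22}$ | $n_t^{-1/6}$ | $n_t^{-3/13}$ | $n_t^{-15/62}$ |

Here (1) shows no benefit from transfer, although transfer helps and fine-tuning helps more. The known-embedding rate $n_t^{-1/3}$ is reached at $n_s\asymp n_t^{13/3}$, whereas (1) requires $n_s\asymp n_t^{22/3}$.

**Scope of the results.** Our estimators use the constants of the model and search over finite nets, so we make no claim of computational efficiency. The score class is (5), whereas Tian and Shen use ReLU networks. The lower bounds concern the least favorable embedding class of a given entropy, and particular classes may be easier.

## 4 Core proof strategy

A Gaussian analogy explains the rate. Suppose a mean vector lies in one of $e^N$ subspaces of dimension $K$. Estimating it costs $(K+N)/n$ in squared error. Choosing a subspace that nearly contains it costs only $(\sqrt{KN}+N)/n$, because the squared norm of each projection can be estimated without bias. Three difficulties arise in our model.

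**Sparse data and irregular covariates.** The dimension $K$ may exceed $n_s$, and the law of $h(Z)$ may be singular. We build empirical projections with uniformly small leverage, cross-fit their squared norms, and reject candidates whose fitted functions are too large.

**Different resolutions for different frequencies.** When $r_s>1$, the high frequencies in $x$ have large dimension but are insensitive to $h$. Each frequency band therefore receives its own net of $\Theta_h$. We add noise to the net elements so that none of them reveals more about $Z$ than the selected embedding does.

**Dividing the work between samples.** The target sample can locate $h^0$ within a coarse net. The source sample then only has to refine each net element, which requires fewer frequencies.

For an accuracy $\epsilon\in(0,1]$ and a scale $b>0$, define

$$\eta(b)=\epsilon^{1/\alpha}\,b^{-(r_s-1)_+},\qquad N(b)=S\,\eta(b)^{-q}. \tag{7}$$

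The component of $f_s$ at scale $b$ requires $h$ to be known within $\eta(b)$, and $N(b)$ is the corresponding entropy. The next theorem makes no assumption about the target task.

**Theorem 3 (Pre-training).** *Suppose the source task satisfies Assumptions 1–3. Let $b\in[\epsilon^{1/r_s},1]$ and*

$$\epsilon^{-k_s/r_s}\le n_s\epsilon^2,\qquad N(1)\le n_s\epsilon^2,\qquad b^{-d_s}N(b)\le n_s^2\epsilon^4. \tag{8}$$

*In each case below, there is a list $\mathcal L\subset\Theta_h$ computed from $\mathcal D_s$ such that $\mathrm E\min_{h\in\mathcal L}\delta_s(h)\le C\epsilon^2\log^C(en_s)$.*

*(a) If $b=\epsilon^{1/r_s}$, the list has one element.*

*(b) If $r_s>1$, the list satisfies $\log|\mathcal L|\le CN(b)\log(en_s)$.*

## 5 Conclusion

Under a shared embedding and Assumption 4, transfer does not require an accurate source generator. Its minimax cost is governed by a testing rate for large source samples and by a joint rate in $(n_s,n_t)$ for intermediate ones. Three questions remain open: the exact logarithmic factors, the rate outside the conditions of Corollary 1, and the rate when transferability is assumed only for source decoders of fixed Hölder norm.

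## Appendix A. Proofs

Write $\|\cdot\|$ for the $L^2(\gamma)$ norm. For $\gamma$-densities $f,f'$ with values in $[1/B,B]$, comparison with the Hellinger and $\chi^2$ divergences gives

$$\|f-f'\|^2/(4B)\le\mathcal K(\phi f,\phi f')\le B\|f-f'\|^2. \tag{9}$$

The concentration inequalities (C1)–(C3) are stated in Appendix A.3.

### A.1 Proofs for Section 4

Write $n=n_s$, $r=r_s$, $k=k_s$, $d_x=d_{x_s}$ and $L=\log(en)$. Denote the source observations by $(X_i,Z_i)$. In this subsection, $\lesssim$ means inequality up to a factor $CL^C$.

Choose integers $J\le J_0$ with $2^{-J}\in(b/2,b]$ and $2^{-J_0}\in(\epsilon^{1/r}/2,\epsilon^{1/r}]$. For $0\le l\le J$, put

$$\eta_l=\eta(2^{-l}),\qquad N_l=N(2^{-l}),\qquad K_l=2^{ld_x+Jk}.$$

Condition (8) implies $\epsilon\ge n^{-1/2}$, so $J\le CL$. Also $\eta_0\le\eta_l\le\eta_J\le C2^{-J}$ and $c\le N_l\le N(1)$. The sequence $K_lN_l$ is geometric, so its maximum is at $l=0$ or $l=J$. The first two inequalities in (8) bound it at $l=0$, and the third bounds it at $l=J$. Hence

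$$2^{J_0k}+N_l+\sqrt{K_lN_l}\le Cn\epsilon^2,\qquad 0\le l\le J. \tag{10}$$

#### A.1.1 Construction of the list

**Frequency bands.** Let $A=\lceil\sqrt{2L}\rceil$. The complement of the box $[-A,A)^{d_x}$ has Gaussian measure at most $C/n$. Partition the box into cubes of side $2^{-l}/A$, called cubes of generation $l$. Let $E_l$ be the $L^2(\gamma)$ projection onto functions that are polynomials of degree less than $r$ on each such cube and vanish outside the box. Set $\Delta_0=E_0$ and $\Delta_l=E_l-E_{l-1}$.

On each cube, $\phi$ varies by a factor of at most $e^{d_x}$. By equivalence of norms on polynomials, $\Delta_l=\sum_Q\Delta_{l,Q}$ with the following properties:

- $Q$ ranges over the cubes of generation $\max(l-1,0)$, whose number is $\lesssim2^{ld_x}$;
- $\Delta_{l,Q}$ is an orthogonal projection of bounded rank;
- its kernel is supported on $Q\times Q$ and bounded by $C/\gamma(Q)$.

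The same kernel bound holds for $E_l$. Thus $E_l$ and $\Delta_l$ are uniformly bounded in sup-norm. By Taylor's theorem, $|v-E_lv|\le C2^{-l\beta}\|v\|_{C^\beta}$ on the box for $0<\beta\le r$.

Let $\mu(w)=f_s(\cdot,w)$, $\mu_l=\Delta_l\mu$ and $\mu_\infty=\mu-E_J\mu$. If $r>1$, apply the last bound to the first derivatives of $\mu$ in $w$, with $\beta=r-1$. If $r\le1$, use Hölder continuity. In either case,

$$\|\mu_l(w)-\mu_l(w')\|\le C\epsilon\quad\text{whenever }|w-w'|\le4\eta_l. \tag{11}$$

In the same way,

$$
\begin{aligned}
&\|\mu_\infty(w)\|\le C\epsilon&&\text{in case (a)},\\
&\|\mu_\infty(w)-\mu_\infty(w')\|\le C\epsilon\ \text{ for }|w-w'|\le4\eta_J&&\text{in case (b)}.
\end{aligned}\tag{12}
$$

**Projections with small leverage.** The next lemma is a variant of the outlier-removal argument of Dunagan and Vempala (2004).

**Lemma 1.** *Let $F$ be a matrix with at most $n$ rows, a bounded number of columns, and entries bounded by $CL$. Its rows can be divided into at most $CL$ groups $I$, each with an orthogonal projection $P_I$ on $\mathbb R^I$ of bounded rank, such that*

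$$\max_{i,i'}|(P_I)_{ii'}|\le CL/|I|,\qquad\|(\mathrm{Id}-P_I)F_I\|_{\rm op}\le1 .$$

*Proof.* Let $n'$ be the number of rows and $\Gamma_I=\mathrm{Id}+F_I^\top F_I$. There is $D\le CL$ such that $0\le\log\det\Gamma_I\le D$ for all $I$. Start with all rows, and repeatedly delete a row $F_i$ for which $F_i^\top\Gamma_I^{-1}F_i>2D/n'$. A deletion multiplies the determinant by $1-F_i^\top\Gamma_I^{-1}F_i<e^{-2D/n'}$. Hence fewer than $n'/2$ rows are deleted.

For the remaining set $I$, let $P_I$ project onto the left singular vectors of $F_I$ with singular value at least one. Then $0\preceq P_I\preceq2F_I\Gamma_I^{-1}F_I^\top$. The diagonal entries of $P_I$, and therefore all its entries, are at most $4D/n'$ in absolute value. Repeat the construction on the deleted rows. ∎

**Noisy embeddings.** Let $\mathcal N_l\subset\Theta_h$ be an $\eta_l$-net with $\log|\mathcal N_l|\le CLN_l$, and let $\pi_lh$ be a nearest element to $h$. Independently draw $\xi_i,\xi_i'$ uniformly on $[-1,1]^k$ and uniform signs $\sigma_i$. Let $[\,\cdot\,]$ denote coordinatewise clipping to $[0,1]^k$. In case (b), carry out the following construction separately for each $g\in\pi_J(\Theta_h)$.

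For a band $l$ and a candidate $a\in\mathcal N_l$, write $a_s(z_s)=(a(z),z_{s^c})$ and define

$$W_i=[a_s(Z_i)+3\eta_l\xi_i],\qquad
\tilde W_i=\begin{cases}W_i&\text{in case (a)},\\ [g_s(Z_i)+3\eta_J\xi_i']&\text{in case (b)}.\end{cases}$$

We form two orthogonal projections on $\mathbb R^n$.

1. In case (a), let $P_0=0$. In case (b), classify the indices by the dyadic cube of side $2^{-J_0}$ containing $\tilde W_i$. In each class, apply Lemma 1 to the matrix of monomials in $\tilde W_i$ of degree less than $r$. Let $P_0$ be the direct sum of the resulting projections. In both cases, set $M=\mathrm{Id}-P_0$.
2. Let $F$ be the matrix of monomials in $W_i$ of degree less than $r$. Classify the indices by the dyadic cube of side $2^{-J}$ containing $\tilde W_i$. In each class, apply Lemma 1 to the corresponding rows of $MF$. Denote the groups by $I$, and set $P=\bigoplus_IP_I$.

The matrix $M$ does not depend on $a$, and it is block diagonal with respect to the classes in step 2. The absolute row and column sums of $M$ and $P$ are at most $CL$. Therefore

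$$\sum_{i'}|(PM)_{ii'}|\le CL^2,\qquad |(PM)_{ii'}|\le CL^2/|I|\quad\text{for }i\in I. \tag{13}$$

**The criterion.** Give $\mathbb H=L^2(\gamma)^n$ the norms $\|u\|^2=\sum_i\|u_i\|^2$ and $\|u\|_\infty=\max_i\|u_i\|_\infty$. Matrices act on the index $i$, operators on $L^2(\gamma)$ act on each coordinate, and these actions commute. Put

$$\lambda_l=\sqrt{N_l/K_l},\qquad \Pi_a=\sum_{(I,Q):\ |I|\gamma(Q)\ge\lambda_l}P_I\Delta_{l,Q}.$$

The total number of pairs $(I,Q)$ is $\lesssim K_l$. Thus $\Pi_a$ is an orthogonal projection of rank $\lesssim K_l$, and $\|\Pi_au\|_\infty\lesssim\|u\|_\infty$. The two halves of the sample define linear functionals

$$Y_\pm(u)=\sum_{i=1}^n(1\pm\sigma_i)\,(M\Delta_lu)_i(X_i).$$

Let $\hat u_a$ be the element of the range of $\Pi_a$ such that $\langle\hat u_a,u\rangle=Y_+(u)$ on that range. Call $a$ *admissible* if

$$\|\hat u_a\|_\infty\le\Lambda_l:=C_\Lambda L^3(1+1/\lambda_l),$$

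where $C_\Lambda$ is a sufficiently large constant. Set $T_l(a)=Y_-(\hat u_a)$ if $a$ is admissible, and $T_l(a)=-\infty$ otherwise.

In case (a), the list consists of one maximizer of $\sum_{l=0}^JT_l(\pi_lh)$ over $\Theta_h$. In case (b), it contains one maximizer over $\{h:\pi_Jh=g\}$ for each $g$. There are finitely many tuples $(\pi_lh)_l$, and we fix a representative of each. Since $N_J\le N(b)$, the list has the stated size.

#### A.1.2 Analysis of the criterion

In case (b), fix $g=\pi_Jh^0$ from now on. Let $w_i=h^0_s(Z_i)$, $\boldsymbol\mu=(\mu(w_i))_i$ and $\sigma\boldsymbol\mu=(\sigma_i\mu(w_i))_i$. For a band $l$, define

$$
\vartheta=M\Delta_l\boldsymbol\mu,\qquad \vartheta'=M\Delta_l(\sigma\boldsymbol\mu),\qquad m_a=\Pi_a\vartheta,\qquad m_a'=\Pi_a\vartheta',
$$

and $D_l(a)=\|\vartheta-m_a\|^2+\|m_a'\|^2$. The sup-norms of $\vartheta$, $m_a$ and $m_a'$ are $\lesssim1$.

**Lemma 2 (Uniform deviation).** *There are random variables $T_l^0$, not depending on $a$, such that with probability at least $1-C/n$,*

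$$|T_l(a)-T_l^0+D_l(a)|\le\tfrac12D_l(a)+CL^Cn\epsilon^2$$

*for every $l$ and every admissible $a\in\mathcal N_l$.*

*Proof.* Condition on everything except the $X_i$. The functionals $\nu_\pm(u)=Y_\pm(u)-\langle u,\vartheta\pm\vartheta'\rangle$ are centered and independent of each other. Each is a sum of independent terms of size $\lesssim\|u\|_\infty$, with total variance at most $4B\|u\|^2$. Put $y=\log|\mathcal N_l|+2L\lesssim N_l$. For fixed $u$, (C1) gives, with probability at least $1-2e^{-y}$,

$$|\nu_\pm(u)|\lesssim\|u\|\sqrt{N_l}+\|u\|_\infty N_l. \tag{14}$$

Let $\hat e_a=\hat u_a-m_a-m_a'$, so that $\langle\hat e_a,u\rangle=\nu_+(u)$ on the range of $\Pi_a$. Then

$$
\begin{aligned}
Y_-(\hat u_a)&=\langle\hat u_a,m_a-m'_a\rangle+\nu_-(\hat u_a)\\
&=\|m_a\|^2-\|m_a'\|^2+\nu_+(m_a-m_a')+\nu_-(m_a+m_a')+\nu_-(\hat e_a).
\end{aligned}
$$

With $T_l^0=\|\vartheta\|^2+\nu_+(\vartheta)+\nu_-(\vartheta)$, this becomes

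$$Y_-(\hat u_a)-T_l^0+D_l(a)=\nu_+(m_a-\vartheta-m_a')+\nu_-(m_a-\vartheta+m_a')+\nu_-(\hat e_a). \tag{15}$$

By orthogonality, $\|m_a-\vartheta\pm m_a'\|^2=D_l(a)$. So (14) bounds the first two terms on the right by $\frac12D_l(a)+CL^CN_l$ in total.

For the last term, admissibility implies $\|\hat e_a\|_\infty\le\Lambda'$ for a deterministic $\Lambda'\lesssim\Lambda_l$. For $R>0$, let

$$\mathcal U=\{u\in\operatorname{range}\Pi_a:\ \|u\|\le R,\ \|u\|_\infty\le\Lambda'\}.$$

Expanding in an orthonormal basis gives $\mathrm E\|\hat e_a\|^2\le4B\operatorname{rank}\Pi_a$. Hence $\mathrm E\sup_{\mathcal U}\nu_+\lesssim R\sqrt{K_l}$. By (C2), with probability at least $1-e^{-y}$,

$$\sup_{\mathcal U}\nu_+\lesssim R\sqrt{K_l}+R\sqrt{N_l}+\Lambda_lN_l .$$

Take $R^2=CL^C(K_l+\Lambda_lN_l)$ with $C$ large enough that this implies $\sup_{\mathcal U}\nu_+<R^2$. If $a$ were admissible with $\|\hat e_a\|\ge R$, then $u=R\hat e_a/\|\hat e_a\|$ would lie in $\mathcal U$ and satisfy $\nu_+(u)\ge R^2$. Thus, on this event, admissibility implies $\|\hat e_a\|<R$.

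Both $\hat e_a$ and admissibility depend only on the responses with $\sigma_i=1$. Conditioning on these and applying (14) to $\nu_-$ yields

$$|\nu_-(\hat e_a)|\lesssim R\sqrt{N_l}+\Lambda_lN_l\lesssim\sqrt{K_lN_l}+N_l .$$

A union bound over $a$ and $l$, together with (10), finishes the proof. ∎

**Lemma 3 (The true embedding).** *With probability at least $1-C/n$, $\pi_lh^0$ is admissible for every $l$. Moreover, $\mathrm E\,D_l(\pi_lh^0)\lesssim n\epsilon^2$.*

*Proof.* Let $a=\pi_lh^0$. For $i\in I$ and $x\in Q$, where $(I,Q)$ is retained in $\Pi_a$,

$$|(\hat u_a)_i(x)|=\Big|\sum_{i'}(1+\sigma_{i'})(PM)_{ii'}\Delta_{l,Q}(x,X_{i'})\Big|\le\frac C{\gamma(Q)}\sum_{i'}|(PM)_{ii'}|\,\mathbf 1\{X_{i'}\in Q\}.$$

Elsewhere $\hat u_a$ vanishes. By (13), the right side has conditional mean at most $CL^2$ and summands in $[0,CL^2/\lambda_l]$. There are at most $Cn^C$ triples $(l,i,Q)$. Inequality (C1) with $y=CL$ proves the first claim.

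For the second claim, averaging over the signs gives

$$\mathrm E\|m_a'\|^2\le B^2\,\mathrm E\|PM\|_F^2\le B^2\,\mathrm E\operatorname{rank}P\lesssim2^{Jk}.$$

Each omitted pair $(I,Q)$ contributes at most $|I|\gamma(Q)\|\vartheta\|_\infty^2\lesssim\lambda_l$ to $\|\vartheta-m_a\|^2$. Hence

$$\|\vartheta-m_a\|^2\le\|(\mathrm{Id}-P)M\Delta_l\boldsymbol\mu\|^2+CL^C\sqrt{K_lN_l}.$$

It remains to bound the first term on the right.

Let $G\supset G'$ be the dyadic cubes of sides $2^{-J}$ and $2^{-J_0}$ containing $\tilde W_i$. Let $\mathsf t_G$ and $\mathsf t_{G'}$ be the Taylor polynomials of $\mu_l$ at their centers, of degree $\lceil r\rceil-1$. Their coefficients in the monomial basis are bounded in $L^2(\gamma)$. We claim that

$$\mu_l(w_i)=\mathsf t_G(W_i)+(\mathsf t_{G'}-\mathsf t_G)(\tilde W_i)+O(\epsilon)\quad\text{in }L^2(\gamma).$$

Since $|W_i-w_i|\le4\eta_l$, (11) allows us to replace $w_i$ by $W_i$. In case (a), $G=G'$ and $\tilde W_i=W_i$, so the claim follows from Taylor's theorem.

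In case (b), $|W_i-\tilde W_i|\le8\eta_J\le C2^{-J}$. Along the segment joining these points, the gradient of $\mu_l-\mathsf t_G$ is $O(2^{-J(r-1)})$. Its values at the two endpoints therefore differ by $O(\eta_J2^{-J(r-1)})=O(\epsilon)$. Finally, $\mu_l(\tilde W_i)=\mathsf t_{G'}(\tilde W_i)+O(\epsilon)$. This proves the claim.

Now apply $(\mathrm{Id}-P)M$ to the three terms of the claim, viewed as vectors indexed by $i$.

- On each class $G$, the first vector is $F$ times a bounded coefficient vector. Since $M$ is block diagonal, Lemma 1 bounds its total squared contribution by $CL2^{Jk}$.
- The second vector vanishes in case (a). In case (b), it is a polynomial in $\tilde W_i$ with bounded coefficients on each class $G'$. Its image under $M$ has squared norm at most $CL2^{J_0k}$.
- The third vector has squared norm at most $Cn\epsilon^2$.

The result follows from (10). ∎

**Lemma 4 (From the sample to the population).** *Let $v_l(a)=\mathrm E\|\mu_l(w_1)-\mathrm E[\mu_l(w_1)\mid W_1,\tilde W_1]\|^2$. With probability at least $1-C/n$, for all $l$ and $a\in\mathcal N_l$,*

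$$n\,v_l(a)\lesssim D_l(a)+n\epsilon^2 .$$

*Proof.* Let $\bar P$ project onto the sum of the ranges of $P$ and $P_0$, and put $\Phi=\|(\mathrm{Id}-\bar P)\Delta_l\boldsymbol\mu\|$. Then $\operatorname{rank}\bar P\lesssim2^{J_0k}$ and

$$\Phi^2\le\|(\mathrm{Id}-P)M\Delta_l\boldsymbol\mu\|^2\le D_l(a).$$

Condition on $(W_i,\tilde W_i)_{i\le n}$. The matrix $\bar P$ is then fixed, and the vectors $\mu_l(w_i)$ are independent with norm at most $B$. If $V_i\in[0,B^2]$ are their conditional variances, then

$$\mathrm E[\Phi^2\mid W,\tilde W]\ge\sum_i(1-\bar P_{ii})V_i\ge\sum_iV_i-B^2\operatorname{rank}\bar P .$$

Take $y$ as in Lemma 2. The function $\Phi$ is convex and 1-Lipschitz in the vectors $\mu_l(w_i)$. By (C3), $\mathrm E[\Phi^2\mid W,\tilde W]\le C(\Phi^2+y)$ with probability at least $1-4e^{-y}$. The $V_i$ are independent with mean $v_l(a)$, so (C1) gives $\sum_iV_i\ge nv_l(a)/2-Cy$ with probability at least $1-2e^{-y}$. Apply a union bound and (10). ∎

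**Proof of Theorem 3.** Let $h$ be the selected embedding in case (a), or the one selected for $g=\pi_Jh^0$ in case (b). Work on the events of Lemmas 2–4. The criterion is finite at $h^0$, so every $\pi_lh$ is admissible. Comparing the criterion at $h$ and $h^0$ cancels the terms $T_l^0$ and gives

$$\sum_lD_l(\pi_lh)\le3\sum_lD_l(\pi_lh^0)+CL^Cn\epsilon^2 .$$

By Lemmas 3 and 4, the expectation of $\sum_lv_l(\pi_lh)$ over these events is $\lesssim\epsilon^2$. Their complement has probability at most $C/n$, and $\delta_s\le\log B$ always. It therefore suffices to prove the deterministic inequality

$$\delta_s(h)\le C\sum_lv_l(\pi_lh)+C\epsilon^2 .$$

Take a fresh $Z_s$. Put $w=h_s^0(Z_s)$ and $U=h_s(Z_s)+\eta_0\xi''$, where $\xi''$ is independent and uniform on $[-1,1]^k$. For $a=\pi_lh$, we have $|U-a_s(Z_s)|\le2\eta_l$. Thus

$$U+\eta_l[-1,1]^k\subset a_s(Z_s)+3\eta_l[-1,1]^k,$$

and the smaller cube has relative volume $3^{-k}$. In case (b), the same holds with $(g,\eta_J)$ in place of $(a,\eta_l)$. Let $\Psi$ be the regression function in the definition of $v_l(a)$. Then

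$$v_l(a)\ge9^{-k}\,\mathrm E\big\|\mu_l(w)-\Psi([U+\eta_l\xi],[U+\eta_J\xi'])\big\|^2\ge9^{-k}\,\mathrm E\|\mu_l(w)-\mathrm E[\mu_l(w)\mid U]\|^2,$$

because the fresh noises $\xi,\xi'$ are independent of $(Z_s,U)$. In case (a), the second argument of $\Psi$ is omitted.

By (12), $\mu_\infty(w)$ is predicted within $C\epsilon$ by zero in case (a). In case (b), it is predicted within $C\epsilon$ by $\mu_\infty([U])$, since $|[U]-w|\le3\eta_J$. Let $H(u)=\mathrm E[\mu(w)\mid U=u]$, defined through a regular conditional distribution. Orthogonality of the bands gives

$$\mathrm E\|\mu(w)-H(U)\|^2\le C\sum_lv_l(\pi_lh)+C\epsilon^2 .$$

Set $\bar f(\cdot,u)=\mathrm E\,H(u+\eta_0\xi'')$. This is a mixture of the functions $f_s(\cdot,w')$, so it is a decoder with the required smoothness in $x$. Comparing two shifted uniform laws gives

$$|\bar f(x,u)-\bar f(x,u')|\le B\min\{1,k|u-u'|/\eta_0\}\le kB|u-u'|^\alpha/\epsilon .$$

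Since $\epsilon\ge n^{-1/2}$, we have $\bar f\in\mathcal F_s^+$. Jensen's inequality and (9) give $\rho_s^2(\bar f,h)\le B\,\mathrm E\|\mu(w)-H(U)\|^2$, as required. ∎

### A.2 Proofs for Section 3

#### A.2.1 Error of diffusion generation

**Lemma 5 (Target error).** *For every fixed finite list $\mathcal L$, the estimator (6) satisfies*

$$\mathrm E_{\mathcal D_t}\mathrm E_{z_t}\mathcal K(p_t^0,\hat p)\le C\Big\{\varepsilon_t^2+\min_{h\in\mathcal L}\delta_t(h)+\frac{\log|\mathcal L|}{n_t}\Big\}.$$

*Proof.* We first verify a known relation between denoising and likelihood (Song et al., 2021; Kong et al., 2023). Fix $w$, and put $v_\tau=\log O_\tau f(\cdot,w)$ and $\mathcal A=\sum_i\partial_i^2-x\cdot\nabla$. Then $\partial_\tau v_\tau=\mathcal Av_\tau+\|\nabla v_\tau\|_2^2$. Gaussian integration by parts shows that the integrand defining $l$ equals

$$\mathrm E\big[(\|\nabla v_\tau\|_2^2+2\mathcal Av_\tau)(X(\tau))\big]=\frac d{d\tau}\mathrm E\,v_\tau(X(\tau)).$$

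By bounded convergence, $l(x_0,w;f)=-\log f(x_0,w)$.

Next we bound the size of $\mathcal F_t^\circ$. For $m\in\mathbb Z^{d_{x_t}}$, cover the restrictions of $\mathcal F_t$ to $(m+[0,1]^{d_{x_t}})\times[0,1]^{k_t}$ in sup-norm, at radius $\varepsilon_te^{|m|}/C$. The entropy is at most $C(\varepsilon_te^{|m|})^{-d_t/r_t}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1), and it is zero for large $|m|$. Both $\sum_me^{-|m|d_t/r_t}$ and $\sum_me^{2|m|}\gamma(m+[0,1]^{d_{x_t}})$ are finite. Combining the covers gives

$$\log|\mathcal F_t^\circ|\le C\varepsilon_t^{-d_t/r_t}=Cn_t\varepsilon_t^2 .$$

The log-likelihood ratios are bounded, and by (9) their second moments are at most $C\rho_t^2(f,h)$. Apply (C1) and a union bound. With probability at least $1-2e^{-y}$, every empirical excess risk differs from $\rho_t^2(f,h)$ by at most

$$\tfrac12\rho_t^2(f,h)+C\big(\log|\mathcal F_t^\circ|+\log|\mathcal L|+y\big)/n_t .$$

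Integrate over $y$, and use (9) to pass from $\mathcal F_t$ to its net. This proves the stated bound for $\mathrm E\rho_t^2(\hat f,\hat h)$.

Finally, the backward process has the transition kernel of the time-reversed forward process (Anderson, 1982). Since $O_\tau$ is self-adjoint in $L^2(\gamma)$, Bayes' formula gives

$$\hat p/\phi=\hat f\cdot O_{\bar\tau}\big(1/O_{\bar\tau}\hat f\big)\in[B^{-2},B^2].$$

The Gaussian spectral gap yields $\|\hat p/\phi-\hat f\|\le B^2\|O_{\bar\tau}\hat f-1\|\le B^3/n_t$. Apply (9), with $B^2$ in place of $B$. ∎

**Proof of Theorem 1.** Write $r=r_s$ and $d=d_s$. For a given $\epsilon$, define $b_*$ by $n_s^2\epsilon^4b_*^d=n_t\epsilon^2$. Direct substitution shows that

$$
\begin{aligned}
\epsilon\ge\varepsilon_j^h&\iff N(1)\le n_j\epsilon^2,\\
\epsilon\ge\varepsilon_\circ&\iff\epsilon^{-k_s/r}\le n_s\epsilon^2,\\
\epsilon\ge\varepsilon_{\rm fr}&\iff\epsilon^{-d/r}N(\epsilon^{1/r})\le n_s^2\epsilon^4,\\
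\epsilon\ge\varepsilon_{\rm ft}&\iff N(b_*)\le n_t\epsilon^2 .
\end{aligned}\tag{16}
$$

The equivalences also hold with all inequalities reversed.

Take $\epsilon=\bar\varepsilon$. By Assumptions 1 and 4 and Lemma 5, it suffices to find a list with $\mathrm E\min_{\mathcal L}\delta_s\le\epsilon^2$ and $\log|\mathcal L|\le n_t\epsilon^2$, up to constants and logarithms. If $\epsilon=1$, any singleton works. Otherwise there are three cases.

*Non-transfer.* If $\epsilon=\varepsilon_t^h$, let $\mathcal L$ be an $\epsilon^{1/\alpha}$-net of $\Theta_h$. Its size is as required by (16). The element nearest to $h^0$ has $\delta_s\le C\epsilon^2$, by (9) with the decoder $f_s$.

In the other two cases, $\max(\varepsilon_s^h,\varepsilon_\circ)\le\epsilon<\varepsilon_t^h$, so the first two conditions in (8) hold.

*Frozen.* If $\epsilon\ge\varepsilon_{\rm fr}$, apply Theorem 3(a). The same argument with $\epsilon=\max(\varepsilon_s^h,\varepsilon_\circ,\varepsilon_{\rm fr})$ proves the last assertion of Theorem 1, which is trivial if this maximum exceeds one.

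*Fine-tuning.* The remaining case is $\varepsilon_{\rm ft}\le\epsilon<\varepsilon_{\rm fr}$. Here $r>1$, because $\kappa=0$ would give $\varepsilon_{\rm ft}=\varepsilon_t^h$. Since

$$n_t\epsilon^2<N(1)\le n_s\epsilon^2\le n_s^2\epsilon^4,$$

we have $b_*<1$. The power function $b^{-d}N(b)$ is at most $n_s^2\epsilon^4$ at $b=b_*$ and $b=1$, and hence on $[b_*,1]$. It exceeds $n_s^2\epsilon^4$ at $b=\epsilon^{1/r}$. Therefore $b_*\in[\epsilon^{1/r},1]$, and Theorem 3(b) applies with $b=b_*$ and $N(b_*)\le n_t\epsilon^2$.

The TV bounds follow from Pinsker's and Jensen's inequalities. ∎

#### A.2.2 Lower bounds

**Proof of Theorem 2.** We combine Assouad's method with the mixture calculation from nonparametric testing (Ingster and Suslina, 2003). Again write $r=r_s$ and $d=d_s$.

*Step 1: choice of scale.* Let $\epsilon=\varepsilon_*$. There is $b\in[\epsilon^{1/r},1]$ such that

$$n_t\epsilon^2+\min\{n_s\epsilon^2,\ n_s^2\epsilon^4b^d\}\le2N(b). \tag{17}$$

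To see this, use (16) and $\epsilon\le\varepsilon_t^h$. If $\epsilon\le\varepsilon_s^h$, take $b=1$. Otherwise $\epsilon\le\min(\varepsilon_{\rm fr},\varepsilon_{\rm ft})$, and we take the point of $[\epsilon^{1/r},1]$ nearest to $b_*$. If $b\le b_*$, then $n_s^2\epsilon^4b^d\le n_t\epsilon^2\le N(b)$. If $b>b_*$, then $n_t\epsilon^2\le n_s^2\epsilon^4b^d\le N(b)$.

When $r\le1$, $N$ is constant, so we may and do take $b=\epsilon^{1/r}$. In all cases, $\eta:=\eta(b)=\epsilon b^{1-r}\le b$.

*Step 2: embeddings.* Put $\bar b=1/\lceil1/b\rceil$, $\eta'=\eta/8\le\bar b/4$ and $m=\lfloor N(b)\rfloor\ge N(b)/2$. Let $Z=(U,V,\varsigma)$. The vector $\bar U_j=(U,Z_{j^c})$ is uniform on the centers of the cubes of side $\bar b$ that partition $[0,1]^{k_j}$. Independently, $V$ is uniform on $\{1,\dots,2m\}$ and $\varsigma$ is a uniform sign. Let $\Theta_h$ consist of

$$h_\zeta(Z)=U+\eta'\varsigma\zeta_V\,(1,0,\dots,0),\qquad\zeta\in\{-1,1\}^m\times\{1\}^m .$$

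This class has diameter at most $\eta$ and log-cardinality at most $S\eta^{-q}$, so Assumption 3 holds.

*Step 3: decoders.* Let $\psi\ne0$ be smooth, compactly supported in $(-\frac12,\frac12)^{d_{x_s}}$, and of integral zero. For the cubes $Q$ of side $\bar b$ that partition $[0,1]^{d_{x_s}}$, with centers $x_Q$, put $\psi_Q(x)=\psi((x-x_Q)/\bar b)/\phi(x)$. Then $\int\psi_Q\,d\gamma=0$ and $\|\psi_Q\|^2\asymp b^{d_{x_s}}$.

Let $\chi$ be smooth and compactly supported in $(-\frac12,\frac12)^{k_s}$, with $\chi(y)=y_1$ for $|y|\le\frac14$. Let $\Xi(y)=y$ if $r\ge1$, and $\Xi(y)=\sin(2\pi y)$ if $r<1$. For signs $\omega_{Q,u}$, indexed by the cubes $Q$ and grid centers $u$, define

$$
\begin{aligned}
f_{s,\omega}(x,w)&=1+c_0b^r\sum_{Q,u}\omega_{Q,u}\,\psi_Q(x)\,\chi\big((w-u)/\bar b\big),\\
f_t(x,w)&=1+c_0c_0'\,b^r\sin(x_1)\,\Xi(w_1/\bar b),
\end{aligned}
$$

where $c_0,c_0'\in(0,1]$. For small $c_0$, these belong to $\mathcal F_s$ and $\mathcal F_t$. For $f_t$, this uses $r_t\le r$ when $r<1$. At the embedding $h_\zeta$, the two decoders equal

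$$1+\beta_s\,\varsigma\zeta_V\sum_Q\omega_{Q,\bar U_s}\psi_Q(x)\qquad\text{and}\qquad f_t(x,\bar U_t)+\beta_t\,\varsigma\zeta_V\sin x_1,$$

for numbers $\beta_s\asymp c_0\epsilon$ and $|\beta_t|\asymp c_0c_0'\epsilon$.

*Step 4: transferability.* Let $h^0=h_\zeta$ and $h=h_{\zeta'}$. Put $\varphi=\mathrm E\,\zeta_V\zeta_V'$, which lies in $[0,1]$ because half of the coordinates are fixed. Using $f_t$ itself as the decoder gives $\delta_t(h)\le2B\beta_t^2(1-\varphi)$.

The value $h_s(Z_s)$ is equivalent to the pair $(\bar U_s,\varsigma\zeta_V')$. Given this pair, $\varsigma\zeta_V$ has variance $1-\varphi^2$. By (9), every measurable source decoder has excess risk at least $c\beta_s^2(1-\varphi^2)\ge c\beta_s^2(1-\varphi)$. Thus Assumption 4 holds for all $(\zeta,\omega)$ when $c_0'$ is small.

*Step 5: information.* Draw $\zeta$ and $\omega$ independently and uniformly. Consider the reference law under which $X_s\sim\gamma$ independently of $Z_s$, and $X_t$ has conditional density $\phi f_t(\cdot,\bar U_t)$. This law does not depend on $\zeta$.

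For fixed $\zeta$, the KL divergence of the target sample from the reference law is at most $Cn_t\beta_t^2$. That of the source sample, mixed over $\omega$, is at most $Cn_s\beta_s^2$ by convexity.

For a second bound on the source divergence, put $\upsilon_{Q,u}=\beta_s^2\bar b^{k_s}\|\psi_Q\|^2\le C\beta_s^2b^d$, and let $\omega'$ be an independent copy of $\omega$. The divergence is at most the logarithm of the second moment of the likelihood ratio, which is

$$\log\mathrm E\Big(1+\sum_{Q,u}\upsilon_{Q,u}\omega_{Q,u}\omega'_{Q,u}\Big)^{n_s}\le\frac{n_s^2}2\sum_{Q,u}\upsilon_{Q,u}^2\le Cn_s^2\beta_s^4b^d .$$

By (17), the mutual information satisfies $I(\zeta;\mathcal D_s,\mathcal D_t)\le Cc_0^2m$.

Let $\mathrm{TV}_v$ be the distance between the laws of the data given $\zeta_v=1$ and given $\zeta_v=-1$. Pinsker's inequality and independence of the coordinates of $\zeta$ give

$$\sum_{v\le m}\mathrm{TV}_v^2\le2\sum_{v\le m}I(\zeta_v;\mathcal D_s,\mathcal D_t)\le2I(\zeta;\mathcal D_s,\mathcal D_t).$$

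For small $c_0$, it follows that $m^{-1}\sum_{v\le m}\mathrm{TV}_v\le\frac12$.

*Step 6: risk.* At every condition with $V=v\le m$, the target densities for $\zeta_v=\pm1$ are at TV distance at least $c|\beta_t|$. By the two-point inequality, every estimator has Bayes risk at least

$$\frac{c|\beta_t|}m\sum_{v\le m}(1-\mathrm{TV}_v)\ge c\,\varepsilon_* .$$

For the term $\varepsilon_t$, use the same construction of the grid with $\bar b\asymp n_t^{-1/(2r_t+d_t)}$. Take $\Theta_h=\{Z\mapsto U\}$ and $f_s=1$, so that Assumption 4 is automatic. Use the target decoders

$$1+c_0\bar b^{r_t}\sum_{Q,u}\omega_{Q,u}\psi_Q(x)\chi_0\big((w-u)/\bar b\big),$$

built in the target dimensions, where $\chi_0$ is a smooth bump with $\chi_0(0)=1$. Changing one of the $\bar b^{-d_t}$ signs gives a sample KL divergence of at most $Cc_0^2$. It changes the integrated TV distance by order $c_0\bar b^{r_t+d_t}$, on a set specific to that sign. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives the lower bound $c\,\bar b^{r_t}\asymp\varepsilon_t$. Choosing the harder of the two constructions proves part 1.

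*Step 7: restricted estimators.* For part 3, take $\epsilon=\min(1,\varepsilon_t^h)$ and omit the source sample. Then (17), without its source term, holds at $b=1$, and the argument above applies.

For part 2, take $\epsilon=\min\{1,\max(\varepsilon_s^h,\varepsilon_{\rm fr})\}$. Then (17), without its target term, holds at $b=1$ or at $b=\epsilon^{1/r}$. Write $\hat h=h_{\hat\zeta}$ and $\varphi=(2m)^{-1}\sum_v\zeta_v\hat\zeta_v$. Step 5, applied to $\mathcal D_s$ alone, gives $\mathrm E(1-\varphi)/2\ge\frac18$. For a fresh $Z_t$, given $\hat h_t(Z_t)$, the sign $\varsigma\zeta_V$ takes its two values with probabilities $(1\pm\varphi)/2$. Every density that depends on $Z_t$ only through $\hat h_t(Z_t)$ therefore has average TV error at least $c|\beta_t|(1-\varphi)$. Taking expectations proves part 2. ∎

**Proof of Corollary 1.** It suffices to show $\bar\varepsilon\le\max(\varepsilon_*,\varepsilon_t)$. If $k_s/r_s\le q/\alpha$, then $\varepsilon_\circ\le\varepsilon_s^h$ and $\bar\varepsilon=\varepsilon_*$. If $n_s\le n_t$, then both equal $\min(1,\varepsilon_t^h)$. In the remaining case, $k_s/r_s\le d_t/r_t$ and $n_s>n_t$, so $\varepsilon_\circ\le\varepsilon_t$. ∎

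### A.3 Auxiliary concentration inequalities

**(C1) Bernstein's inequality.** A sum of independent centered variables, each bounded by $U$ and with total variance at most $v$, has absolute value at most $\sqrt{2vy}+Uy$ with probability at least $1-2e^{-y}$.

**(C2) Talagrand's inequality** (Klein and Rio, 2005). Let $\xi_i(u)$ be independent centered processes, not necessarily identically distributed, on a countable index set. Suppose $|\xi_i(u)|\le U$ and $\sum_i\operatorname{Var}\xi_i(u)\le v$ for all $u$. Then $\Sigma=\sup_u\sum_i\xi_i(u)$ satisfies $\Sigma\le C(\mathrm E\Sigma+\sqrt{vy}+Uy)$ with probability at least $1-e^{-y}$. By continuity, this applies to the finite-dimensional set in Lemma 2.

**(C3) Convex concentration.** Let $\xi_i$ be independent vectors of norm at most $B$ in a Euclidean space of any dimension. Let $\Phi\ge0$ be convex and 1-Lipschitz for the norm $(\sum_i\|\xi_i\|^2)^{1/2}$. Then

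$$P(|\Phi-\operatorname{Med}\Phi|\ge x)\le4e^{-x^2/(16B^2)} .$$

This follows from the convex distance inequality of Talagrand (1995), because a point at convex distance $x$ from a set is within $2Bx$ of its convex hull. In particular, for $y\ge1$, $\mathrm E\Phi^2\le C(\Phi^2+y)$ with probability at least $1-4e^{-y}$.
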